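# Where the Belt Must Go: Worst-Case Rates of Neural Least Squares for an Ensemble of Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the best worst-case rate of unpenalized least squares when one ReLU network is fitted to an ensemble of transformations of a response, as in the belted and ensembled neural network of Tang and Li. We consider Lipschitz regression with a fixed number $p$ of predictors and an arbitrary bounded design. The ensemble consists of the indicators of a scalar response or the evaluations of a functional response. ReLU layers have width at least six, and the bound on the weights is at least the sample size $n$.

The best rate is an explicit function of the widths of the last two hidden layers. For estimating a conditional distribution function without dimension reduction, one hidden layer attains the minimax rate $n^{-2/(p+2)}$, while the best rate for two or more hidden layers of equal width is $n^{-2/(p+3)}$. In that problem a deep network attains the minimax exponent only if its next-to-last hidden layer has width $n^{o(1)}$. A single distribution, with a finitely supported design, defeats all the excluded architectures at once, so choosing among them from the data does not help.

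## 1 Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a statistic $f(X)\in\mathbb R^d$ given which the response $Y$ is independent of $X$. See Li (1991) for linear $f$, and Lee, Li and Chiaromonte (2013) for nonlinear $f$. If a family of transformations $\{g(\cdot,t):t\in I\}$, called an ensemble, determines the law of $Y$, the requirement takes the form

$$s(x,t):=E[g(Y,t)\mid X=x]=h(f(x),t).\tag{1}$$

Tang and Li (2024) estimate (1) with the belted and ensembled neural network (BENN). This network has a narrow layer of width $d$, the belt, and its outputs are fitted jointly by least squares to $m$ members of the ensemble. For Lipschitz $f$ and $h$, a one-dimensional index $t$ and $d\le p-2$, they bound the mean squared error by a multiple of $n^{-2/(p+2)}\log n$. They also report that this is faster than the rate of a network without dimension reduction.

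The exponent $2/(p+2)$ cannot be improved, because scalar Lipschitz regression is a submodel (Stone, 1982). However, it is also the minimax exponent when $d=p$, that is, when there is no reduction at all. Any gain in the exponent must therefore come from a defect of least squares over ordinary networks. A comparison of upper bounds cannot show that such a defect exists.

In this paper we prove that it exists and find its size. Let the index $t$ have dimension $q$, and let $k$ and $r$ be the widths of the next-to-last and last hidden layers. Under the conditions of Section 2, the best worst-case risk of least squares, over all choices of the earlier layers and of $m$, is

$$\rho_n(k,r)=1\wedge\left[n^{-\frac2{p+2}}+\frac{kr}{n}+\min\left\{r^{-\frac2d},\ n^{-\frac{2}{d+q+2}}+(k\wedge r)^{-\frac2q}\right\}\right]\tag{2}$$

up to logarithmic factors. The worst case includes the law of $X$, and the weights are not penalized. The formula has three consequences, each up to logarithmic factors.

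1. Networks that end in two hidden layers of equal width, as in the theory of Tang and Li, have best rate $n^{-2/(D+2)}$, where $D=\max\{p,\ d+\min(d,q)\}$. For $q=1$ their condition $d\le p-2$ can thus be relaxed to $d\le p-1$, but not to $d=p$.
2. A belt placed immediately before a wide last hidden layer gives the rate $n^{-2/(p+2)}$ for all $d$ and $q$. So does a network with a single hidden layer.
3. When $d=p$, a narrow layer in that position is necessary. A deep network then needs a belt even though the model has no low-dimensional structure.

Least squares is known to be suboptimal over some large classes; see Birgé and Massart (1993) and Kur and Rakhlin (2021). The closest result for networks is that of Fan, Gu and Zhou (2024). They combine lower bounds on the approximation error and the stochastic error to show that heavy-tailed noise slows down ReLU regression. Their stochastic bound exhibits a bad approximate minimizer. Here the noise is bounded, every minimizer is affected, and the cause is the sharing of hidden layers among outputs. Tan, Li and Xue (2026) carry the belt over to generative regression and compare upper bounds with and without it. Pic et al. (2023) give the minimax rate for conditional distribution functions under integrated squared loss.

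Section 2 defines the model and the estimators. Section 3 describes the architectures that are covered. Section 4 states the results. All proofs are in the Supplementary Material at the end.

## 2 Ensemble regression via neural least squares

### 2.1 The model and the ensemble

Fix integers $1\le d\le p$ and $q\ge1$. Let $I=[0,1)^q$, with Lebesgue measure $\mu$. We observe $n$ independent copies of $(X,Y)$.

**Assumption 1.** $X$ takes values in $[0,1]^p$, and $|g(y,t)|\le1$ for all $y$ and $t$.

**Assumption 2.** Relation (1) holds for some 1-Lipschitz functions $f:[0,1]^p\to[0,1]^d$ and $h:[0,1]^d\times I\to[-1,1]$.

For a given ensemble, let $\mathcal P$ be the set of laws of $(X,Y)$ that satisfy both assumptions. When $q=1$ and $d<p$, these are the conditions of Tang and Li with normalized constants. When $d=p$, Assumption 2 says only that $s$ is 1-Lipschitz.

Our upper bounds hold for every ensemble bounded by 1. Our lower bounds hold for each of the following two.

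- **The indicator ensemble.** Here $q=1$, $Y\in[0,1]$ and $g(y,t)=1\{y\le t\}$, so $s$ is the conditional distribution function.
- **The evaluation ensemble.** Here $q$ is arbitrary, $Y$ is a continuous function from $[0,1]^q$ to $[-1,1]$, and $g(y,t)=y(t)$, so $s$ is the conditional mean of a functional response.

### 2.2 Networks, belts and tails

Write $\sigma(u)=\max(u,0)$.

**Definition 1.** An *architecture* $\mathbf k$ is a list of hidden widths $k_1,\dots,k_l$, with $l\ge1$, in which at most one layer other than the last is marked as the *belt*. The belt has no activation and has width between 1 and $p$. Every other layer has activation $\sigma$ and width at least 6. With $k_0=p$, the *tail* of the architecture is $(k,r)=(k_{l-1},k_l)$.

Let $\mathcal F(\mathbf k,m,B)$ be the class of fully connected networks with these hidden layers, $m$ affine outputs, and all weights and biases in $[-B,B]$.

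### 2.3 Objective function and loss

Let $m=m_0^q$ for an integer $m_0\geq 1$. Divide $I$ into $m$ half-open cubes of side $1/m_0$, with lower corners $t_1,\dots,t_m$. Let $T$ denote truncation to $[-1,1]$.

**Definition 2.** Given $\mathbf k$, $m$ and $B\ge n$, let $\hat F$ be any minimizer of

$$\sum_{j=1}^m\sum_{i=1}^n\{g(Y_i,t_j)-TF_j(X_i)\}^2$$

over $\mathcal F(\mathbf k,m,B)$. The function $\hat s(x,t)$ that equals $T\hat F_j(x)$ for $t$ in the $j$th cube is a *least squares fit*. A *least squares rule* is a measurable procedure that chooses $(\mathbf k,m,B)$, possibly from the data, and returns such a fit.

This is the estimator of Tang and Li, who take $B\asymp n$. We also use their risk,

$$\mathcal L=E\|\hat s-s\|^2,$$

where $\|\cdot\|$ is the norm of $L_2(P_X\times\mu)$.

## 3 Special cases and related estimators

A BENN with $l_1$ layers of width $r_1$ before the belt and $l_2$ layers of width $r_2$ after it has tail $(r_2,r_2)$ if $l_2\ge2$, and tail $(d,r_2)$ if $l_2=1$. The theorems of Tang and Li use $l_2\ge26$, whereas the simulation in their main text uses $l_2=1$. We will see that these two choices can have different best rates.

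A network of constant width $w$ with no belt has tail $(w,w)$ if it has at least two hidden layers, and tail $(p,w)$ if it has one.

One can instead fit a separate network for each $t$. Madrid Padilla, Madrid Padilla and Chatterjee (2025) do this for the indicator ensemble and obtain the rates of scalar regression, up to logarithms, in empirical norm. Their outputs share no hidden layers, so our lower bounds do not apply to their estimator.

## 4 Convergence rates

### 4.1 Notation

Throughout, $n$ is sufficiently large. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$ and $q$ unless stated otherwise. For a nonempty set $\mathcal S$ of tails, let

$$\rho_n(\mathcal S)=\inf_{(k,r)\in\mathcal S}\rho_n(k,r),\qquad R_n(\mathcal S)=\inf_{\hat s}\ \sup_{P\in\mathcal P}\mathcal L,$$

where $\hat s$ ranges over the least squares rules whose tail always lies in $\mathcal S$.

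### 4.2 The rate as a function of the tail

**Theorem 1.** *Consider the indicator or the evaluation ensemble. There are constants $c,C>0$ with the following property. Whenever*

$$Cn^{-2/(p+2)}\log^2n\le\rho\le1,$$

*there are a law $P\in\mathcal P$ and an event of probability at least $0.95$ on which*

$$\|\hat s-s\|^2\ge c\rho/\log^2n$$

*simultaneously for all least squares fits whose tail satisfies $\rho_n(k,r)\ge\rho$. Under $P$, the predictor is uniform on a finite set and $f$ is linear.*

The law is chosen before the architecture. The bound therefore holds even if one selects the depth, the widths, $m$, $B$ and the minimizer with knowledge of $P$.

We outline the proof. To approximate $h$ within $1/K$, a network must store a table with $K^d$ rows and $K^q$ columns. If $r\gtrsim K^d$, the table fits in the output layer. This is statistically cheap, because each output weight affects only one of the $m$ terms of the loss. Otherwise the table must be stored in the hidden layers. Hidden layers that can store $K^{d+q}$ bits can also store that many bits of a noise component common to all outputs, and least squares then overfits. The error is at least of order $K^{-2}+K^{d+q}/n$, up to logarithms. Finally, a wide last hidden layer can itself store about $kr$ bits of noise, so it helps only if $k$ is small.

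**Theorem 2.** *For the indicator or the evaluation ensemble, and every nonempty set $\mathcal S$ of tails,*

$$\rho_n(\mathcal S)/\log^2n\ \lesssim\ R_n(\mathcal S)\ \lesssim\ \rho_n(\mathcal S)\log n .$$

*The upper bound holds for every ensemble bounded by 1. It is attained with $B=n$ and a nonrandom architecture of depth at most 8.*

### 4.3 Optimal architectures

Reading off when (2) has exponent $2/(p+2)$ gives the following.

**Corollary 1.** *Consider either of the two ensembles and a sequence of tails $(k_n,r_n)$, and suppose that $d+q>p$. Then $R_n(\{(k_n,r_n)\})\le n^{-2/(p+2)+o(1)}$ if and only if*

$$r_n\ge n^{d/(p+2)-o(1)}\quad\text{and}\quad k_nr_n\le n^{p/(p+2)+o(1)}.$$

*For $d=p$ this means that $r_n=n^{p/(p+2)+o(1)}$ and $k_n=n^{o(1)}$.*

The next theorem treats the architectures of Section 3.

**Theorem 3.** *Let $D=\max\{p,\ d+\min(d,q)\}$.*

1. *For the indicator or the evaluation ensemble, every least squares rule whose tail always satisfies $k\ge r$ has*
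$$\sup_{\mathcal P}\mathcal L\gtrsim n^{-2/(D+2)}/\log^2n.$$
*This covers every BENN of Section 3 with $l_2\ge2$, and every constant-width network with at least two hidden layers.*
2. *For every ensemble bounded by 1 and any fixed $l_1\ge3$ and $l_2\ge2$, a BENN with suitable $r_1=r_2$ and $m$ has*
$$\sup_{\mathcal P}\mathcal L\lesssim(\log n/n)^{2/(D+2)}.$$
*So does a constant-width network of any fixed depth $l\ge5$. The constants may depend on the depths.*
3. *For every ensemble bounded by 1, a network with one hidden layer and suitable width and $m$ has*
$$\sup_{\mathcal P}\mathcal L\lesssim(\log n/n)^{2/(p+2)}.$$
*If $p\ge2$, so does a BENN with $l_1=3$, $l_2=1$ and suitable $r_1$, $r_2$ and $m$.*

The table lists the best exponent $a$ in the rate $n^{-a}$ for three cases.

| Setting | Minimax | One hidden layer, or $l_2=1$ | Last two widths equal |
|---|---|---|---|
| Indicators, $d\le p-1$ | $2/(p+2)$ | $2/(p+2)$ | $2/(p+2)$ |
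| Indicators, $d=p$ | $2/(p+2)$ | $2/(p+2)$ | $2/(p+3)$ |
| Evaluations, $q\ge d>p/2$ | $2/(p+2)$ | $2/(p+2)$ | $2/(2d+2)$ |

The first two rows confirm that dimension reduction improves the exponent of constant-width deep least squares, although it does not change the minimax exponent. The third row shows that, for functional responses, a BENN with a deep ensemble network can be suboptimal even when $d<p$.

The lower bounds have two limitations. They use the freedom to choose the design, which the theorems of Tang and Li also allow, and we make no claim for a fixed continuous design. They also concern global minimizers without a penalty, so they do not cover weight decay or early stopping.

## Supplementary Material

For an architecture put

$$W_i=\sum_{j\le i}k_{j-1}k_j,\qquad V=\sum_{i\le l}W_i.$$

Then $V\ge kr$ and $V\ge k_1+\dots+k_l$. Write $s_j=s(\cdot,t_j)$, and let $\bar s(x,t)=s_j(x)$ for $t$ in the $j$th cube. Thus $\|\bar s-s\|\le\sqrt q/m_0$. Below, "weights" includes biases, and $\operatorname{sgn}0=-1$.

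### S.1 An oracle inequality

The following is a standard argument (see Györfi et al., 2002), applied to one output at a time. Its stochastic term does not depend on $m$.

**Lemma 1.** *For nonrandom $\mathbf k$ and $m$, and $B=n$,*

$$\mathcal L\lesssim m_0^{-2}+\inf_{F\in\mathcal F(\mathbf k,m,n)}\frac1m\sum_j\|TF_j-s_j\|^2+\frac{lW_l\log(nW_l)}{n}.$$

*Proof.* Let $\mathcal F_1$ be the class of truncated one-output networks. Such a network has at most $4W_l$ parameters. By induction over the layers, changing each parameter by at most $\epsilon$ changes the output on $[0,1]^p$ by at most $(l+1)(2nW_l)^{l+1}\epsilon$. So $\mathcal F_1$ has a uniform $1/n$-net of log-cardinality $H\lesssim lW_l\log(nW_l)$.

For $\phi\in\mathcal F_1$ let

$$\ell_{j\phi}=\{g(Y,t_j)-\phi(X)\}^2-\{g(Y,t_j)-s_j(X)\}^2.$$

Then $E\ell_{j\phi}=\|\phi-s_j\|^2$, $|\ell_{j\phi}|\le4$ and $E\ell_{j\phi}^2\le16E\ell_{j\phi}$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $Ee^{-\ell_{j\phi}/32}\le e^{-E\ell_{j\phi}/64}$. With $E_n$ denoting the sample mean, it follows that

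$$E\exp\{(n/64)(E\ell_{j\phi}-2E_n\ell_{j\phi})\}\le1.$$

Summing over the net and applying Jensen's inequality gives

$$E\sup_{\phi\in\mathcal F_1}(E\ell_{j\phi}-2E_n\ell_{j\phi})\le(64H+12)/n.$$

For any fixed $F$, the minimizing property of $\hat F$ yields

$$\|\hat s-\bar s\|^2\le\frac1m\sum_j\sup_{\phi\in\mathcal F_1}(E\ell_{j\phi}-2E_n\ell_{j\phi})+\frac2m\sum_jE_n\ell_{j,TF_j}.$$

Take expectations and use the bound on $\|\bar s-s\|$. ∎

### S.2 Network constructions

It is known that two layers can store a number of values proportional to the product of their widths (Yun, Sra and Jadbabaie, 2019; Shen, Yang and Zhang, 2020). We need a version with small weights and many outputs.

**Lemma 2.** *Let $N\ge1$ be an integer, let $Z\geq1$, and put $U_a=[aN,aN+N-\frac12]$ for $a=0,1,\dots$. Let $\mathcal A$ be a set of consecutive indices with $U_a\subset[0,Z]$ for $a\in\mathcal A$. Let $v_a\in[0,Z]^J$ for $a\in\mathcal A$, and $v_a=0$ otherwise. The map that sends $z\in U_a$ to $(z,v_a)$ can be computed with weights $O(Z)$*

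1. *by one ReLU layer of width $4|\mathcal A|+1$;*
2. *by two ReLU layers of widths $2A+3$ and $4A'J+1$, whenever $AA'\ge|\mathcal A|$.*

*In both cases the first layer multiplies $z$ by at most 2.*

*Proof.* One neuron in each layer carries $z=\sigma(z)$. The function

$$\chi(u)=\sigma(2u+1)-\sigma(2u)-\sigma(2u-2N+1)+\sigma(2u-2N)$$

equals 1 on $U_0$ and vanishes outside $(-\frac12,N)$. For part 1 use $\sum_av_a\chi(z-aN)$.

For part 2, write $\chi=\sum_{\nu=1}^4\pm\sigma(\lambda_\nu)$, where the $\lambda_\nu$ are the four affine functions above. Split $\mathcal A$ into at most $A$ groups of at most $A'$ consecutive indices. The *hull* of a group is the convex hull of its intervals.

For $b\le A'$, $j\le J$ and $\nu\le4$, define a continuous function $\phi_{bj\nu}$ as follows. On the hull of a group whose $b$th index is $a$, it equals $Z^{-1}v_{aj}\lambda_\nu(z-aN)$. On the hull of a group with no $b$th index, it is zero. It is affine on the gaps between hulls and on two outer margins of length $\frac12$, and it is zero beyond those margins.

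These functions share at most $2A+2$ knots, spaced at least $\frac12$ apart, and their values are $O(Z)$. Each is therefore a combination, with coefficients $O(Z)$, of the same first-layer neurons $\sigma(z-\text{knot})$. The second layer computes all the $\sigma(\phi_{bj\nu})$. By positive homogeneity of $\sigma$,

$$Z\sum_{b,\nu}\pm\sigma(\phi_{bj\nu}(z))=v_{aj}\qquad\text{for }z\in U_a.\qquad∎$$

The next lemma uses the bit extraction technique of Bartlett, Maiorov and Meir (1998), arranged to fit an arbitrary list of widths.

**Lemma 3.** *There is $c_0>0$ with the following property. Take any architecture and any integer $1\le M\le c_0V/\log(eV)$. Let $\iota$ be an affine function on $\mathbb R^p$ with coefficients bounded by $M$, and let $e_0,\dots,e_{M-1}\in\{0,1\}$. Then some one-output network $F$ with this architecture and weights $O(M)$ satisfies $F(x)=e_{\iota(x)}$ whenever $\iota(x)\in\{0,\dots,M-1\}$.*

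*Proof.* Since $\sum_{i\le l}(l-i+1)^{-1}\le\log(eV)$, some $i$ has $W_i(l-i+1)\ge V/\log(eV)$. If $i=1$ and the first layer is the belt, replace $i$ by 2, at the cost of a factor of at most 2. The first $i$ layers now include a ReLU layer.

*Storage.* Apply Lemma 2 with $J=1$. A ReLU layer of width $w\ge6$ holds a table with $\gtrsim w$ entries. Two consecutive ReLU layers of widths $w,w'\geq6$ hold a table with $\gtrsim ww'$ entries.

The terms $k_{j-1}k_j$ of $W_i$ that involve two ReLU layers fall, by the parity of $j$, into two families of disjoint pairs. There are at most three other terms. Each is at most $p^2$ times the largest ReLU width among the first $i$ layers. Hence the first $i$ layers contain disjoint blocks that together hold $A_0\gtrsim W_i$ entries.

Put $N_0=\max\{1,\lfloor(l-i-1)/6\rfloor\}$, so that $N_0\gtrsim l-i+1$. For small $c_0$ we have $A_0N_0\ge M$. Let $N=\min(N_0,M)$, so that $\lceil M/N\rceil\le A_0$. Pad the bits with zeros and define

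$$\theta_a=\sum_{j=0}^{N-1}e_{(a-1)N+j}\,3^{-j-1}\in[0,\tfrac12),\qquad 1\le a\le\lceil M/N\rceil.$$

Start from $z=\iota(x)+N=aN+b$, where $0\le b<N$. Distribute the indices $a$ among the blocks in consecutive ranges. By Lemma 2 with $Z=3M$, each block can subtract $aN-\theta_a$ from $z$ on its own intervals $U_a$ and leave $z$ unchanged on all the others, including $U_0$. Unused layers, including the belt, pass on the nonnegative number $z$. After layer $i$ we have $z=b+\theta_a$.

*Extraction.* If $N=1$, output $3z$. Otherwise the remaining layers contain $3N$ consecutive ReLU layers. The first $N$ of them carry $z$ and accumulate

$$b=\sum_{j=1}^{N-1}\{\sigma(2z-2j+1)-\sigma(2z-2j)\},$$

using four neurons each. Starting from $y_0=z-b$, the ternary digits of $\theta_a$ are given by

$$\epsilon_j=\sigma(6y_j-1)-\sigma(6y_j-2),\qquad y_{j+1}=3y_j-\epsilon_j.$$

The required bit is $\epsilon_b=\sum_{j=0}^{N-1}\sigma(\epsilon_j-|b-j|)$. Each $j$ takes two layers. The first has six neurons: $y_j$, the two neurons defining $\epsilon_j$, $\sigma(b-j)$, $\sigma(j-b)$ and the running sum. The second holds $y_{j+1}$, $b$, the running sum and its new term.

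Each block or extraction step multiplies its inputs by $O(1)$ and has biases $O(M)$. Merging consecutive affine maps therefore leaves all weights $O(M)$. ∎

For a single function, shallow approximation at the rate of the next lemma is known; see Mao, Siegel and Xu (2024). We need one hidden layer that serves all outputs, with controlled weights. The proof combines the sampling method of Makovoz (1996) with interpolation of neurons, as in Siegel and Xu (2024).

**Lemma 4.** *Let $s_1,\dots,s_m:[0,1]^p\to[-1,1]$ be 1-Lipschitz. For every $P_X$ and every integer $K\ge1$, some network $F$ with one hidden layer of width $O(K^p)$ and weights $O(K^{p+2})$ satisfies $m^{-1}\sum_j\|F_j-s_j\|^2\lesssim K^{-2}$.*

*Proof.* Fix $j$. Extend $s_j$ to an $O(1)$-Lipschitz function supported in $[-1,2]^p$. Convolve it with $K^p\varphi(K\cdot)$, where $\varphi$ is a fixed real Schwartz function with integral 1 whose Fourier transform is supported in the unit ball. The result $\tilde s$ is uniformly within $O(1/K)$ of $s_j$. Moreover $\tilde s(x)=\int e^{i\zeta\cdot x}\Phi(\zeta)\,d\zeta$, where $\Phi$ vanishes for $|\zeta|>K$, $|\Phi|\lesssim1$, and $\int|\zeta|^2|\Phi|^2\lesssim1$.

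In polar coordinates, with counting measure on the sphere if $p=1$,

$$\tilde s(x)=\int_{S^{p-1}}\psi_w(w\cdot x)\,dw,\qquad\psi_w(u)=\frac12\int_{\mathbb R}e^{iyu}\Phi(yw)|y|^{p-1}dy.$$

The function $\psi_w$ is real, and it and its first two derivatives are $O(K^{p+2})$. For $\theta=(w,b)$ write $\sigma_\theta(x)=\sigma(w\cdot x-b)$, and let $\Theta=S^{p-1}\times[-\sqrt p,\sqrt p]$. Taylor's formula at $-\sqrt p$ gives, on $[0,1]^p$,

$$\tilde s=\Lambda+\int_\Theta a(\theta)\sigma_\theta\,d\theta,\qquad a(w,b)=\psi_w''(b),$$

where $\Lambda$ is affine with coefficients $O(K^{p+2})$. By Plancherel's theorem,

$$\int_\Theta a^2\lesssim\int|\zeta|^{p+3}|\Phi|^2\lesssim K^{p+1}.$$

The set $\Theta$ meets $O(K^p)$ cubes of the lattice $K^{-1}\mathbb Z^{p+1}$. Let $\bar\sigma_\theta$ be the multilinear interpolant, in $\theta$, of the neurons at the vertices of the cube containing $\theta$. Interpolation reproduces affine functions of $\theta$, so

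$$|\sigma_\theta(x)-\bar\sigma_\theta(x)|\le(C/K)\,1\{|w\cdot x-b|\le C/K\}.$$

Let $\pi(\theta)=K^{-1}+P(|w\cdot X-b|\le C/K)$. Integration over $b$ shows that $\int_\Theta\pi\asymp K^{-1}$. The density $\bar\pi=\pi/\int_\Theta\pi$ thus satisfies $\bar\pi\asymp K\pi\ge1$. Draw $K^p$ independent points $\theta_i$ from $\bar\pi$, and put

$$F_j=\Lambda+\int_\Theta a(\theta)\bar\sigma_\theta\,d\theta+K^{-p}\sum_i\frac{a(\theta_i)}{\bar\pi(\theta_i)}(\sigma_{\theta_i}-\bar\sigma_{\theta_i}).$$

This is unbiased for $\tilde s$, and

$$E\|F_j-\tilde s\|^2\lesssim K^{-p}\int_\Theta a^2K^{-2}\frac{\pi}{\bar\pi}\lesssim K^{-2}.$$

The hidden neurons are the lattice neurons, the sampled neurons and the coordinates of $x$. None of them depends on $j$. The output weights are $O(K^{p+2})$. Average over $j$ and fix a draw that does at least as well as the mean. ∎

### S.3 Counting sign matrices

We use a consequence of Warren's theorem. If $S$ polynomials in $w$ variables have degree at most $\Delta\ge1$, their signs take at most $(4eS\Delta)^w$ values. For $S\ge w$ this follows from the bound $2(2eS\Delta/w)^w$ of Anthony and Bartlett (1999, Theorem 8.3). For $S<w$ it is trivial.

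Part 1 below follows Bartlett et al. (2019). Part 2 adapts the sign-rank count of Alon, Frankl and Rödl (1985).

**Lemma 5.** *Fix $N\le n$ inputs $x_a$, and let $J\le n^q$. Consider the matrices $(\operatorname{sgn}F_b(x_a))_{a\le N,\,b\le J}$ produced by networks with $J$ outputs and unrestricted weights.*

1. *For one architecture with $V\le n$, the logarithm of their number is $O((V+rJ)\log n)$.*
2. *For all architectures with a given tail $(k,r)$ together, where $r\le N$, it is $O(\{N(k\wedge r)+rJ\}\log n)$.*

*Proof.* Partition the parameter space layer by layer. Once the signs in the earlier layers are fixed, the $Nk_i$ preactivations in layer $i$ are polynomials of degree at most $i$ in at most $2W_i$ parameters. Once all hidden signs are fixed, the $NJ$ outputs are polynomials of degree at most $l+1$ in at most $2W_l+2rJ$ parameters. Multiplying the resulting bounds proves part 1.

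For part 2 with $k\ge r$, treat the $Nr$ values of the last hidden layer as free variables. The outputs are then quadratic in at most $Nr+2rJ$ variables. If $k<r$, treat the $Nk$ values of the preceding layer as free, and apply the polynomial bound twice, with degrees 2 and 3. The number of variables is at most $Nk+2kr+2rJ\le3Nk+2rJ$. ∎

### S.4 Proof of Theorem 1

Let $C_1\geq 2$ be a large constant, to be fixed in Step 2, and take $C=4C_1^2$. Put

$$K=\lceil C_1\rho^{-1/2}\log n\rceil,\qquad M'=\lceil nK^{-d-2}\rceil,\qquad M=K^dM',\qquad\delta=\sqrt{M/n}.$$

The condition on $\rho$ gives $K^{d+2}\le K^{p+2}\le n$. Hence $1/K\le\delta\le\sqrt2/K$.

Let $V_0=(8/c_0)M\log n$. For large $n$ we have $V_0\le n\rho/4$. Call an architecture *small* if $V\le V_0$, and *large* otherwise.

**Step 1: the distribution.** For $a\in\{0,\dots,K-1\}^d$ and $\nu\in\{0,\dots,M'-1\}$, let

$$x_{a\nu}=K^{-1}\left(a_1+\tfrac12+\tfrac{\nu}{4M'},\ a_2+\tfrac12,\ \dots,\ a_d+\tfrac12,\ 0,\dots,0\right).$$

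Let $X$ be uniform on these $M$ atoms, and let $f(x)=(x_1,\dots,x_d)$. The affine function

$$\iota(x)=4M'\sum_{j\le d}K^{j-1}(Kx_j-\tfrac12)$$

has coefficients bounded by $4M$. It maps the atoms to distinct integers in $[0,4M)$.

Divide $[0,1]^{d+q}$ into cubes $Q_{ab}$ of side $1/K$, where $b\in\{0,\dots,K-1\}^q$. Let $t^{(1)}$ be the first coordinate of $t$. For signs $\omega_{ab}$ to be chosen in Step 2, define

$$H(u,t)=t^{(1)}+\tfrac12\,\omega_{ab}\operatorname{dist}\big((u,t),\partial Q_{ab}\big),\qquad(u,t)\in Q_{ab}.$$

The second term is $\frac12$-Lipschitz on the whole cube and is bounded by $1/(4K)$. So $H$ increases from 0 to 1 in $t^{(1)}$, with slope at least $\frac12$.

Let $\kappa=10^{-4}$. Let $\xi$ and $\beta$ be Bernoulli variables with means $\frac12$ and $\kappa$, independent of each other and of everything else.

- For the indicator ensemble, let $Y'$ have conditional distribution function $H(f(X),\cdot)$. Set $Y=Y'$ if $\beta=1$, and $Y=1-\xi$ if $\beta=0$. Put $G(t)=1\{Y'\le t\}$.
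- For the evaluation ensemble, put $G(t)=H(f(X),t)$. Set $Y=G$ if $\beta=1$, and $Y\equiv\xi$ if $\beta=0$.

In both cases $g(Y,t)=(1-\beta)\xi+\beta G(t)$ on $I$. Therefore

$$s(x,t)=\tfrac{1-\kappa}2+\kappa H(f(x),t),$$

and the law belongs to $\mathcal P$. Let $s_0(t)=\frac{1-\kappa}2+\kappa t^{(1)}$. Then $|s-s_0|\le\delta/100$.

**Step 2: small architectures cannot approximate $s$.** Consider a small architecture with $\rho_n(k,r)\ge\rho$. Both $kr/n$ and $n^{-2/(p+2)}$ are at most $\rho/4$, so the inner minimum in (2) is at least $\rho/2$. Put $\gamma=2/(C_1\log n)\le1$, and note that $2/\sqrt\rho\le\gamma K$. From $r^{-2/d}\ge\rho/2$ we get

$$r\le\gamma K^d.\tag{3}$$

For each $\nu$, let $\Sigma_\nu$ be the set of sign matrices produced at the $K^d$ inputs $x_{a\nu}$ by all such architectures with $K^q$ outputs. We claim that

$$\log|\Sigma_\nu|\lesssim K^{d+q}/C_1,\tag{4}$$

with a constant that does not depend on $C_1$. If there is no such architecture, this step is not needed.

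Suppose first that $n^{-2/(d+q+2)}\ge\rho/4$. Then $n\le(\gamma K)^{d+q+2}$, and so

$$V_0\log n\lesssim nK^{-2}\log^2n\lesssim K^{d+q}/C_1^2.$$

There are at most $4^{V_0}$ small architectures, since the widths sum to at most $V_0$. Part 1 of Lemma 5 and (3) now give (4).

Otherwise $(k\wedge r)^{-2/q}\ge\rho/4$, so $k\wedge r\le\gamma K^q$. There are at most $n^2$ tails to consider, and $\log n\le K/C_1$. Part 2 of Lemma 5 and (3) again give (4).

Fix $C_1$ so that $\log|\Sigma_\nu|\le K^{d+q}/16$. Let $d_\nu(\omega)$ be the smallest fraction of entries in which $\omega$ differs from a member of $\Sigma_\nu$. For uniformly random $\omega$, Hoeffding's inequality gives

$$P\{d_\nu(\omega)\le\tfrac14\}\le|\Sigma_\nu|\,e^{-K^{d+q}/8}\le\tfrac12.$$

We can therefore fix one $\omega$ for which the average of $d_\nu(\omega)$ over $\nu$ is at least $\frac18$.

Let $\hat s$ come from any network with one of these architectures and any $m$. For $\tau\in[\frac14,\frac34]^q$, put $t_{b\tau}=(b+\tau)/K$. The matrix

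$$\big(\operatorname{sgn}\{\hat s(x_{a\nu},t_{b\tau})-s_0(t_{b\tau})\}\big)_{a,b}$$

belongs to $\Sigma_\nu$. Indeed, truncation does not change these signs, and $s_0(t_{b\tau})$ can be absorbed in an output bias.

At the same points, $s-s_0$ has sign $\omega_{ab}$ and absolute value at least $\kappa/(8K)$. Every disagreement in sign thus causes an error of at least $\kappa/(8K)$. Averaging over $\nu$ and integrating over $\tau$, we obtain

$$\|\hat s-s\|^2\ge2^{-q}\cdot\frac18\left(\frac{\kappa}{8K}\right)^2\gtrsim K^{-2}.\tag{5}$$

**Step 3: large architectures fit the noise.** Write $g(Y,t)-s(X,t)=(\xi-\frac12)+\eta(t)$. With $H=H(f(X),t)$,

$$\eta(t)=-\beta(\xi-\tfrac12)+(\beta-\kappa)(H-\tfrac12)+\beta\{G(t)-H\}.$$

Let $\lambda=n/M\ge1$. For each atom $x$ put

$$S_x=\sum_{i:X_i=x}(\xi_i-\tfrac12),\qquad R_x=\sup_{t\in I}\Big|\sum_{i:X_i=x}\eta_i(t)\Big|.$$

We have $ES_x^2=\lambda/4$ and $ES_x^4\le\lambda^2/4$. Hölder's inequality then gives $E|S_x|\ge\sqrt\lambda/4$.

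Each of the first two terms of $\eta$ contributes at most $\frac12\sqrt{\kappa\lambda}$ to $(ER_x^2)^{1/2}$. The third term vanishes for the evaluation ensemble. For the indicator ensemble, condition on all the $X_i$ and $\beta_i$. By Massart (1990), the supremum over $t$ of the absolute centered sum of $N$ i.i.d. indicators $1\{Y_i'\le t\}$ exceeds $u$ with probability at most $2e^{-2u^2/N}$. Its second moment is thus at most $N$, and here $EN=\kappa\lambda$. In both cases

$$(ER_x^2)^{1/2}\le2\sqrt{\kappa\lambda}=\sqrt\lambda/50.$$

Define

$$\Gamma_*=\frac\delta n\sum_x(0.38|S_x|-0.42R_x)-(0.21\delta)^2,\qquad\Xi^2=\sum_x(|S_x|+R_x)^2.$$

Since $M\sqrt\lambda/n=\delta$, the moment bounds give $E\Gamma_*\ge0.0425\,\delta^2$ and $E\Xi^2\le n$.

Replacing one observation, with its auxiliary variables, changes $\Gamma_*$ by $O(\delta/n)$. By the Efron–Stein inequality, $\operatorname{var}\Gamma_*\lesssim\delta^2/n=\delta^4/M$. Also $M\ge\log n$. By the inequalities of Chebyshev and Markov, the event

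$$\mathcal E=\{\Gamma_*\ge\delta^2/50,\ \ \Xi^2\le25n\}$$

has probability at least $0.95$ for large $n$. It does not depend on $\mathbf k$, $m$ or $B$.

For a network $F$, let $\Delta_j=TF_j-s_j$. The least squares fit maximizes

$$\Gamma(F)=\frac1{mn}\sum_{j,i}\Big[2\{g(Y_i,t_j)-s_j(X_i)\}\Delta_j(X_i)-\Delta_j(X_i)^2\Big].$$

A large architecture has $c_0V/\log(eV)\ge c_0V_0/\log(eV_0)\ge4M$. Apply Lemma 3 with $4M$ in place of $M$, and feed its result to all $m$ outputs. This gives a network $F^*$ with

$$F_j^*(x)=s_0(t_j)+0.2\,\delta\operatorname{sgn}S_x$$

at every atom and for every $j$. Its weights are $O(M)=O(n/\log^2n)$, so they are at most $B$. These values are not affected by truncation.

The corresponding $\Delta_j(x)$ has the sign of $S_x$, and its absolute value lies between $0.19\delta$ and $0.21\delta$. Hence $\Gamma(F^*)\ge\Gamma_*$. On $\mathcal E$, the Cauchy–Schwarz inequality shows that every least squares fit with a large architecture satisfies

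$$\frac{\delta^2}{50}\le\Gamma(\hat F)\le\frac2n\,\Xi\sqrt M\,\|\hat s-\bar s\|\le10\,\delta\,\|\hat s-\bar s\|.$$

Thus $\|\hat s-\bar s\|\ge\delta/500$.

It remains to replace $\bar s$ by $s$. On each cube of side $1/m_0$, the fit is constant in $t$, while $s$ has slope at least $\kappa/2$ in $t^{(1)}$. Therefore

$$\|\hat s-s\|\ge\frac{\kappa}{2\sqrt{12}\,m_0}\gtrsim\|\bar s-s\|.$$

By the triangle inequality, $\|\hat s-s\|\gtrsim\|\hat s-\bar s\|\gtrsim1/K$.

Together with (5) and $K^{-2}\asymp\rho/\log^2n$, this proves the theorem. ∎

### S.5 Proof of Theorem 2

**Lower bound.** Every estimator satisfies

$$\sup_{\mathcal P}\mathcal L\gtrsim n^{-2/(p+2)}.\tag{6}$$

To see this, let $X$ be uniform on $[0,1]^p$, and let $g(Y,\cdot)\equiv\xi$ with $P(\xi=1\mid X)=f_1(X)$. Both ensembles allow this, with $h(u,t)=u_1$. On the cubes $Q$ of side $1/K$, where $K=\lceil n^{1/(p+2)}\rceil$, take $f_1=\frac12\pm\frac12\operatorname{dist}(\cdot,\partial Q)$. Changing one of the $K^p$ signs changes $s$ by a squared distance of order $K^{-p-2}$. The Kullback–Leibler divergence between the two laws of the sample is $O(nK^{-p-2})=O(1)$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives (6).

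If $\rho_n(\mathcal S)\le Cn^{-2/(p+2)}\log^2n$, the lower bound follows from (6). Otherwise apply Theorem 1 with $\rho=\rho_n(\mathcal S)$.

**A three-stage approximation.** Let $1\le K\le(n/\log n)^{1/(p+2)}$ be an integer, and let $m=K^q$.

*Stage 1 locates $x$.* For $\nu\in\{0,\dots,K^2-1\}$, consider the open intervals of length $K^{-3}$ with left endpoints $a/K+\nu K^{-3}$, $1\le a<K$. They are disjoint for different $\nu$. So, for some $\nu$, the probability that a coordinate of $X$ falls in one of them is at most $p/K^2$.

Removing this exceptional set leaves $K^p$ boxes of diameter $O(1/K)$. A ramp from 0 to 1 across an interval takes two neurons. Summing the ramps for coordinate $i$ with weight $K^{i-1}$, one layer of width $2pK$ computes the index of the box, an integer in $[0,K^p)$.

*Stage 2 stores $f$.* Divide $[0,1]^d$ into $K^d$ equal cubes. A table with $K^p$ entries maps each box to the index of a cube that contains the value of $f$ at one point of the box.

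*Stage 3 stores $h$.* A table with $K^d$ entries maps the cube with center $u$ to the nonnegative vector $(1+h(u,t_j))_{j\le m}$. The output biases subtract 1.

Both tables are computed by Lemma 2 with $N=1$. All weights are $O(K^{p+2})$, and hence at most $n$. The error is $O(1/K)$ off the exceptional set, and it is at most 2 on that set after truncation. By Lemma 1, any architecture of bounded depth with $W_l\lesssim n$ that can carry out the three stages has

$$\sup_{\mathcal P}\mathcal L\lesssim K^{-2}+W_l\log n/n.\tag{7}$$

Only one nonnegative number passes from one stage to the next.

**Upper bound.** Fix a tail $(k,r)$. Since $\mathcal L\le4$, we may assume that $kr\le n$. In the two architectures below, the layer of width $k$ is marked as the belt if $k<6$.

First take

$$K=\left\lfloor\min\{(r/5)^{1/d},\ (n/\log n)^{1/(p+2)}\}\right\rfloor,\qquad\mathbf k=(6pK,\ 6,\ 6K^p,\ 6,\ k,\ r).$$

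The stages occupy layers 1, 3 and 6, and $W_l\lesssim K^p+kr$. By (7), the risk is at most a multiple of

$$(n^{-2/(p+2)}+kr/n+r^{-2/d})\log n.$$

Next take

$$K=\left\lfloor\min\{(k\wedge r)^{1/q},\ n^{1/(d+q+2)},\ (n/\log n)^{1/(p+2)}\}\right\rfloor,$$

$$\mathbf k=(6pK,\ 6,\ 6K^p,\ 6,\ 6K^d,\ 6K^q,\ k,\ r).$$

The stages occupy layers 1, 3 and 5, and the last three layers pass on the $K^q$ results. Now $W_l\lesssim K^p+K^{d+q}+kr$. By (7), the risk is at most a multiple of

$$\{n^{-2/(p+2)}+kr/n+n^{-2/(d+q+2)}+(k\wedge r)^{-2/q}\}\log n.$$

The better of the two architectures has risk $O(\rho_n(k,r)\log n)$. Taking the infimum over $\mathcal S$ completes the proof. ∎

Corollary 1 follows because, when $d+q>p$, the second entry of the inner minimum in (2) exceeds $n^{-2/(p+2)}$ by a fixed power of $n$.

### S.6 Proof of Theorem 3

*Part 1.* If $k\ge r$, then

$$kr/n+r^{-2/d}\ge r^2/n+r^{-2/d}\ge n^{-2/(2d+2)},$$

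as one sees by comparing $r$ with $n^{d/(2d+2)}$. The second entry of the inner minimum in (2) is at least $n^{-2/(d+q+2)}$. Hence $\rho_n(k,r)\ge n^{-2/(D+2)}$, and Theorem 2 applies.

*Part 2.* Let $K=\lfloor(n/\log n)^{1/(D+2)}\rfloor$, and let every ReLU layer have width $w=\lceil C'K^{D/2}\rceil$ for a large constant $C'$.

- Stage 1 fits in one layer, because $D\ge2$.
- Stage 2 fits in two layers, by part 2 of Lemma 2 with $A=A'=\lceil K^{p/2}\rceil$.
- If $q\ge d$, Stage 3 fits in the last layer by part 1 of Lemma 2. If $q<d$, it fits in the last two layers by part 2, with $J=K^q$, $A=\lceil K^{(d+q)/2}\rceil$ and $A'=\lceil K^{(d-q)/2}\rceil$.

The belt and any further layers lie between Stages 2 and 3 and pass on the index. Since $W_l\lesssim K^D$, the claim follows from (7).

*Part 3.* Let $K=\lfloor(n/\log n)^{1/(p+2)}\rfloor$ and $m=K^q$. The weights in Lemma 4 are at most $n$, and truncation does not increase its error. Lemma 1 then gives $\mathcal L\lesssim K^{-2}+K^p\log n/n$ for one hidden layer of width $\lceil C'K^p\rceil$.

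For the BENN with $p\ge2$, put Stages 1 and 2 in three layers of width $\lceil C'K^{p/2}\rceil$. Put Stage 3 in one layer of width $6K^d$ after the belt. Then $W_l\lesssim K^p$, and (7) gives the same bound. ∎
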